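# THE OPTIMAL ERROR IN AGGREGATING CONDITIONAL VENDI SCORES OVER PROMPT MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Conditional-Vendi score is meant to measure the diversity that a generative model adds to its prompts. Its interpretation rests on a theorem of Jalali et al., stated for Rényi orders $\alpha\ge2$: when the prompts form tight, separated modes, the score approximately aggregates the Vendi scores of those modes. We determine the worst-case error of this approximation for every order $\alpha\in[1,\infty]$ and every prompt dimension $d$. Let $z$ be the within-mode variance plus the between-mode overlap, divided by the $\alpha$-norm of the joint spectrum of the output and the mode. For $z\le1$, the worst-case error is, up to universal constants,

$$z\int_1^{1+d/z}s^{-\alpha}\,ds\;+\;\min\{\alpha z,\sqrt z\}.$$

At order one, which defines the standard Vendi score, it is $z\log(1+d/z)+O(z)$, whatever the output dimension and the number of modes. At every higher order the bound is dimension-free. Our examples show that the earlier bound is false as stated, because for $\alpha>1$ the error must depend on the output diversity. We prove that this dependence disappears for bounded modes and is at most linear in the entropy for Gaussian modes.

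## 1 INTRODUCTION

The outputs of a prompt-based generative model vary partly because the prompts vary and partly because the model is random. To isolate the second effect, Jalali et al. (2024; 2026) introduced the Conditional-Vendi score. It is the exponential of $H_\alpha(X|T)=H_\alpha(X,T)-H_\alpha(T)$, where $X$ is the output, $T$ is the prompt, and $H_\alpha$ is a kernel Rényi entropy.

This difference is not an average of the entropies at individual prompts, so its meaning needs justification. Theorem 1 of Jalali et al. (2024) considers a Gaussian kernel and a mixture of prompt modes with weights $\omega$. For $\alpha\ge2$, it states that $H_\alpha(X|T)$ differs from an aggregate of the per-mode entropies by at most

$$\frac{2\alpha}{\alpha-1}\log\frac1{1-32\varepsilon_0/\|\omega\|_\alpha},\tag{1}$$

where $\varepsilon_0$ is the sum of a variance term and an overlap term.

This statement excludes the standard Vendi score, which has order one. It also needs a correction. Its proof bounds the squared Euclidean distance between two spectra by a multiple of $\varepsilon_0$. Converting that estimate to entropies gives an error of order $\sqrt{\varepsilon_0}/N$, where $N$ is the $\alpha$-norm of the joint spectrum of the output and the mode. This norm can be far smaller than $\|\omega\|_\alpha$, and Section 5 gives a counterexample to (1).

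We find the optimal replacement for (1) under the same assumptions. Our contributions are:

- An aggregation bound for all $\alpha\in[1,\infty]$. At each fixed $1<\alpha<\infty$ it is dimension-free and linear in the variance and overlap, a quadratic gain over the corrected argument above (Theorem 1).
- Lower bounds that match it simultaneously in the order, dimension, variance-plus-overlap and output diversity, with the exact leading constant at order one (Theorem 2).
- A bound in terms of the tails of the modes, which holds uniformly over all generative models when the modes are bounded (Theorem 3).

## 2 RELATED WORK

**Kernel entropy scores**: Matrix-based entropy and conditional entropy are due to Giraldo et al. (2014), and Bach (2022) studies entropies of kernel covariance operators. Friedman & Dieng (2023), Jalali et al. (2023) and Pasarkar & Dieng (2024) use such entropies to evaluate diversity. The closest work to ours is Jalali et al. (2024), whose setting and aggregate we adopt. Its published version (Jalali et al., 2026) adds sample convergence results and keeps an aggregation bound of the same form in its Appendix B. Wu & Farnia (2026) prove that the order-one conditional entropy is concave in the joint distribution.

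**Entropies and spectra of mixtures**: Kolchinsky & Tracey (2017) bound the Shannon entropy of a mixture using pairwise distances. Shi et al. (2009) compare the leading eigenvalues of a mixture's kernel operator with those of its components. Our problem involves the whole spectrum of a product kernel, in which the output may depend arbitrarily on the prompt's position within its mode.

**Almost orthogonality of operators**: Chen et al. (2026) use complex interpolation to prove an inequality proposed by Carbery (2009) for sums of operators in Schatten classes. For point-mass modes and $\alpha\ge2$, it gives a bound of the same type as our Lemma 2(b), whose proof uses the same interpolation endpoints. Our additional ingredient is an analytic deformation of Gaussian features, which handles spread-out modes at a cost that stays finite as $\alpha\downarrow1$. For large orders we combine the convexity inequality of Ricard & Xu (2016) with a rank-one case of the quantum union bound of Gao (2015).

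## 3 PRELIMINARIES

### 3.1 KERNEL-BASED ENTROPY

Prompts lie in $\mathbb R^d$ and carry a Gaussian kernel. We measure them in units of the bandwidth, so the feature map satisfies $\langle\phi(t),\phi(t')\rangle=e^{-\|t-t'\|^2/2}$. Outputs carry any normalized kernel, with a measurable feature map $\psi$ into the unit sphere of a separable Hilbert space.

Write $\|\cdot\|_\alpha$ for the Schatten norm and $q=\alpha/(\alpha-1)$. For a positive operator $C$ of trace one and $1<\alpha<\infty$,

$$H_\alpha(C)=\frac{\log\operatorname{Tr}C^\alpha}{1-\alpha}=-q\log\|C\|_\alpha .$$

The limits are $H_1(C)=-\operatorname{Tr}C\log C$ and $H_\infty(C)=-\log\|C\|_\infty$. With $\xi=\psi(X)\otimes\phi(T)$, the entropies $H_\alpha(X,T)$ and $H_\alpha(T)$ are those of

$$C_{X,T}=\mathbb E[\xi\xi^*],\qquad C_T=\mathbb E[\phi(T)\phi(T)^*].$$

### 3.2 PROMPT MODES AND THE AGGREGATION ERROR

Let $G\in\{1,\dots,m\}$ be the mode, with weights $\omega_i>0$ and means $\mu_i=\mathbb E[T|G=i]$. Put

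$$R=\|T-\mu_G\|^2,\qquad v=\mathbb ER<\infty,\qquad k_{ij}=e^{-\|\mu_i-\mu_j\|^2/2},\qquad K=[k_{ij}].$$

The joint law of $(X,T,G)$ is otherwise arbitrary. In particular, our upper bounds apply to empirical distributions, and hence to scores computed from kernel matrices.

Let $B_i=\mathbb E[\psi(X)\psi(X)^*\mathbf 1_{G=i}]$. Define $H_\alpha(X|G=i)=H_\alpha(B_i/\omega_i)$ and $H_\alpha(X,G)=H_\alpha(\bigoplus_iB_i)$, and let $H_\alpha(G)$ be the Rényi entropy of $\omega$. The aggregate of Jalali et al. (2024) is

$$H_\alpha(X|G):=H_\alpha(X,G)-H_\alpha(G)=\frac1{1-\alpha}\log\frac{\sum_i\omega_i^\alpha e^{(1-\alpha)H_\alpha(X|G=i)}}{\sum_i\omega_i^\alpha}.$$

At order one it equals $\sum_i\omega_iH_1(X|G=i)$, which we assume finite when $\alpha=1$. We study the aggregation error

$$\Delta_\alpha=H_\alpha(X|T)-H_\alpha(X|G).$$

Two parameters control it. The first describes the prompts:

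$$\varepsilon=v+\eta,\qquad \eta=\begin{cases}\sum_{i<j}\sqrt{\omega_i\omega_j}\,k_{ij}^2,&1\le\alpha<2,\\[2pt] \sum_{i<j}\min\{\omega_i,\omega_j\}\,k_{ij}^2,&2\le\alpha\le\infty.\end{cases}$$

The parameter in (1) is $\varepsilon_0=v+\sum_{j<i}\omega_ik_{ij}^2$, so $\varepsilon\le\varepsilon_0$ throughout the range $\alpha\ge2$. The second parameter describes the outputs:

$$N=\Big\|\bigoplus_iB_i\Big\|_\alpha=e^{-(1-1/\alpha)H_\alpha(X,G)}\le\|\omega\|_\alpha .$$

Note that $N=1$ when $\alpha=1$.

## 4 AGGREGATION BOUNDS FOR ALL ORDERS

For $y\ge1$, let $\ln_\alpha y=\int_1^ys^{-\alpha}ds$ be the Tsallis logarithm, with $\ln_\infty y=0$. For $z>0$, define

$$L(z)=z\ln_\alpha(1+d/z),\qquad r(z)=\min\{\alpha z,\;z+\sqrt z\}.$$

All proofs are in the Appendix.

**Theorem 1.** *For every $\alpha\in[1,\infty]$ and every positive $z\ge\varepsilon/N$,*

$$|\Delta_\alpha|\le L(z)+22\,r(z).$$

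Since $\ln_1=\log$ and $\ln_\alpha y\le1/(\alpha-1)$, we obtain the following.

**Corollary 1.** *If $\varepsilon>0$, then*

$$|\Delta_1|\le\varepsilon\log\Big(1+\frac d\varepsilon\Big)+22\varepsilon,\qquad |\Delta_\alpha|\le\Big(\frac1{\alpha-1}+22\alpha\Big)\frac\varepsilon N\quad(1<\alpha<\infty).$$

Thus the standard Conditional-Vendi score is close to the weighted geometric mean of the per-mode Vendi scores, uniformly over all generative models.

For $\alpha>1$, the factor $1/N$ can be reduced when more than the variance of the modes is known. Define

$$V(p)=\sup\Big\{\frac{\mathbb E[hR]}{\mathbb Eh}\;:\;0\le h\le1,\ \mathbb Eh\ge p\Big\},$$

where $h$ ranges over random variables. This is the conditional value-at-risk of $R$ (Rockafellar & Uryasev, 2000). It is nonincreasing in $p$, with $V(p)\le v/p$ and $V(1)=v$.

**Theorem 3** in Section 6 gives the resulting bound. We first show that nothing better than Theorem 1 follows from $\varepsilon$ and $N$ alone.

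## 5 OPTIMALITY OF THE BOUND

**Theorem 2.** *Let $d\ge1$ and $0<z\le1$. Suppose that either $\alpha=1$ and $p=1$, or $\alpha\in(1,\infty]$ and $0<p\le1/8$. Let $W$ be the supremum of $|\Delta_\alpha|$ over all models with prompts in $\mathbb R^d$, $N\ge p$ and $\varepsilon\le pz$. Then*

$$\frac{L(z)+r(z)}{80}\le W\le L(z)+22\,r(z).$$

*Moreover, $W\ge L(z)-z$ if $\alpha=1$, and $W\ge(1-p)L(z)-2z$ if $\alpha>1$. The lower bounds hold even for finitely supported models with at most three modes, a Gaussian output kernel, and $X$ generated from $T$ alone.*

For $z\le1$, $r(z)$ is within a factor two of $\min\{\alpha z,\sqrt z\}$, which gives the formula in the abstract. At order one, $W=z\log(1+d/z)+O(z)$, so a dimension-free bound is impossible there. At fixed $1<\alpha<\infty$ the error is linear in $z$. Once $\alpha\ge\max\{2,z^{-1/2}\}$, it has order $\sqrt z$.

**A counterexample to (1).** Take $d=m=1$, $\alpha=2$ and $p=10^{-4}$. With probability $p$, let $T=\pm1$ with equal chances, and let $X$ be a fixed output. Otherwise let $T=0$, and let $X$ be uniform on $M$ other outputs. Place all outputs far apart. By Appendix A.2, as $M$ grows the error tends to

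$$\log\frac2{1+e^{-4}}-H_2(T)>0.67,$$

where we used $H_2(T)\le3p$. However, $\varepsilon_0=10^{-4}$, so (1) is below $0.013$. The rare prompts produce the only frequently repeated output, and therefore dominate the joint entropy.

## 6 BOUNDED AND GAUSSIAN PROMPT MODES

The counterexample uses prompts that lie much farther from their mean than a typical prompt. Controlling such prompts restores a guarantee that is uniform over generative models.

**Theorem 3.** *For $1\le\alpha<\infty$ and every positive $u\ge V(N)$,*

$$|\Delta_\alpha|\le L(u)+2(\alpha+1)u+\log\|K\|_\infty .$$

*The following choices of $u$ are admissible.*

1. *If $\|T-\mu_G\|\le\varrho$ almost surely, take $u=\varrho^2$. The bound then does not depend on the outputs.*
2. *If the modes are Gaussian, with covariances satisfying $\operatorname{Tr}\Sigma_i\le\gamma$ and $\|\Sigma_i\|_\infty\le s$, take $u=2\gamma+4s(1-1/\alpha)H_\alpha(X,G)$.*

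Here $\|K\|_\infty$ is the operator norm, so $\log\|K\|_\infty\le\max_i\sum_{j\ne i}k_{ij}$.

## 7 CONCLUSION

We determined how accurately the Conditional-Vendi score aggregates per-mode diversity at every order $\alpha\ge1$. At order one, the worst-case error depends logarithmically on the prompt dimension and not on the output diversity. At higher orders it is dimension-free, but depends on the output diversity unless the prompt tails are controlled. We have not optimized the constants 22 and 80. Orders below one, and sharpness for $z>1$, are not addressed here.

# A PROOFS

We complexify all Hilbert spaces. Besides Hölder's inequality, we use three published facts.

**(F1)** (McCarthy, 1967.) For positive operators $\rho_i$ and $\alpha\ge1$, $\operatorname{Tr}(\sum_i\rho_i)^\alpha\ge\sum_i\operatorname{Tr}\rho_i^\alpha$.

**(F2)** (Three-lines theorem; Simon, 2005, Chapter 2.) Let $A(\zeta)$ be an operator-valued function that is bounded and continuous on $0\le\operatorname{Re}\zeta\le1$ and analytic inside. Suppose $\|A(\zeta)\|_{p_j}\le M_j$ on $\operatorname{Re}\zeta=j$, for $j=0,1$ and $p_j\in[1,\infty]$. Then $\|A(\theta)\|_{p_\theta}\le M_0^{1-\theta}M_1^\theta$, where $1/p_\theta=(1-\theta)/p_0+\theta/p_1$.

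**(F3)** (Ricard & Xu, 2016, Theorem 1.) Let $\mathcal E(A)=\sum_i\Pi_iA\Pi_i$, where the $\Pi_i$ are finitely many orthogonal projections summing to the identity. For $2\le s<\infty$,

$$\|A\|_s^2\le\|\mathcal E(A)\|_s^2+(s-1)\|A-\mathcal E(A)\|_s^2 .$$

## A.1 PROOF OF THEOREM 1

Write $\rho=C_{X,T}$ and

$$\Delta_\alpha=\delta_X-\delta_0,\qquad \delta_X=H_\alpha(X,T)-H_\alpha(X,G),\qquad\delta_0=H_\alpha(T)-H_\alpha(G).$$

The term $\delta_0$ is the value of $\delta_X$ for a constant output, for which $N$ becomes $\|\omega\|_\alpha$. It therefore suffices to bound $\delta_X$ on both sides. Until the last step assume $1<\alpha<\infty$, so that $\delta_X=q\log(N/\|\rho\|_\alpha)$.

If $0\le h\le1$, $\mathbb Eh\ge N$ and $c\ge0$, then Jensen's inequality under the density $h/\mathbb Eh$ gives

$$\mathbb E[he^{-cR}]\ge e^{-cV(N)}\,\mathbb Eh.\tag{2}$$

**Lemma 1.** *For every positive $u\ge V(N)$, we have $\delta_X\le L(u)+2u$.*

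*Proof.* Let $\rho_i=\mathbb E[\xi\xi^*\mathbf 1_{G=i}]$. By (F1), $\|\rho\|_\alpha\ge\|\bigoplus_i\rho_i\|_\alpha$. The nonzero spectrum of $\rho_i$ does not depend on which feature map represents the kernel. We may thus compute it using

$$\chi_i(t)=\Big(e^{-\|t-\mu_i\|^2/2}\,\frac{(t-\mu_i)^n}{\sqrt{n!}}\Big)_{n\in\mathbb N_0^d},$$

in multi-index notation.

For $0<s<1$, let $Z$ be diagonal with entries $(1-s^q)^{d/q}s^{|n|}$. This is a power of the thermal state of quantum optics. Summing the geometric and exponential series gives

$$\|Z\|_q=1,\qquad\langle\chi_i(t),Z\chi_i(t)\rangle=(1-s^q)^{d/q}e^{-(1-s)\|t-\mu_i\|^2}.$$

Let $Y_i=(B_i/N)^{\alpha-1}$ and $h=\langle\psi(X),Y_G\psi(X)\rangle$. Then $0\le h\le1$, $\mathbb Eh=N$ and $\|\bigoplus_iY_i\otimes Z\|_q=1$. By Hölder's inequality and (2),

$$\|\rho\|_\alpha\ge\sum_i\operatorname{Tr}\rho_i(Y_i\otimes Z)=(1-s^q)^{d/q}\,\mathbb E[he^{-(1-s)R}]\ge(1-s^q)^{d/q}Ne^{-(1-s)u}.$$

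Hence $\delta_X\le-d\log(1-s^q)+q(1-s)u$.

Choose $s=y^{-1/q}$ with $y=1+d/u$. The first term becomes $d\log(1+u/d)\le u$. For the second, $1/q\le\alpha-1$ gives

$$q(1-s)\le q(1-y^{1-\alpha})=\alpha\ln_\alpha y\le\ln_\alpha y+1.\qquad\square$$

**Lemma 2.** *The following bounds hold.*

*(a) For $1<\alpha<2$, $\;-\delta_X\le\frac{4\alpha}{2-\alpha}V(N)+\log(1+2\eta/N)$.*

*(b) For $1<\alpha<\infty$, $\;-\delta_X\le2\alpha V(N)+\log\|K\|_\infty$.*

*Proof.* Let $\pi_i=\operatorname{Tr}B_i^\alpha/N^\alpha$. These numbers sum to one, and $\pi_i\le\omega_i/N$ because $\|B_i\|_\infty\le N$. In case (a), set

$$\beta=2,\qquad\Lambda=\sum_{i,j}k_{ij}^2\sqrt{\pi_i\pi_j}\le1+2\eta/N.$$

In case (b), set $\beta=\infty$ and $\Lambda=\|K\|_\infty$. Define $\theta\in(0,1)$ by $1/\alpha=1-\theta+\theta/\beta$. Thus $\theta=2/q$ in case (a) and $\theta=1/q$ in case (b). With $c=2\theta/(1-\theta)$, we first prove

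$$\big\|\mathbb E[e^{-cR}\xi\xi^*]\big\|_\alpha\le N\Lambda^{1/q}.\tag{3}$$

*Step 1: reduction to finite support.* Our proof of (3) will not use that the centers $\mu_i$ are means. Keeping $G$ and the centers fixed, approximate $(\psi(X),T)$ in $L^2$ by finitely valued pairs whose first entries are unit vectors. The operator in (3) and all the $B_i$ converge in trace norm, so both sides converge. We may therefore assume finitely many atoms $a$, with probabilities $\nu_a>0$, output features $\psi_a$, prompts $t_a$ and modes $g(a)$.

*Step 2: an analytic family.* Represent the Gaussian kernel in $L^2(\mathbb R^d)$ by the positive functions $\phi_t(y)=(2/\pi)^{d/4}e^{-\|y-t\|^2}$. For an atom in mode $i$, put

$$t_a'=\mu_i+\frac{t_a-\mu_i}{1-\theta},\qquad F_a(\zeta)=\phi_{t_a'}^{\,1-\zeta}\phi_{\mu_i}^{\,\zeta},\qquad\psi_a(\zeta)=B_i^{[\alpha(1-\zeta+\zeta/\beta)-1]/2}\psi_a .$$

Powers of $B_i$ are taken on its range, which contains $\psi_a$. Let $A(\zeta)$ have columns $\sqrt{\nu_a}\,\psi_a(\zeta)\otimes F_a(\zeta)$. On the strip, $\|F_a(\zeta)\|\le1$ by Hölder's inequality, and Gaussian decay gives continuity and analyticity in $L^2$. So (F2) applies to $A$. We also have

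$$\sum_{g(a)=i}\nu_a\psi_a(\zeta)\psi_a(\zeta)^*=B_i^{\alpha(1-x+x/\beta)},\qquad x=\operatorname{Re}\zeta .\tag{4}$$

At $\zeta=\theta$ we have $\psi_a(\theta)=\psi_a$, and completing the square gives

$$F_a(\theta)=e^{-\theta\|t_a-\mu_i\|^2/(1-\theta)}\phi_{t_a}.$$

The left side of (3) is therefore $\|A(\theta)\|_{2\alpha}^2$.

*Step 3: the boundary lines.* On $\operatorname{Re}\zeta=0$, each $F_a$ has norm one, so (4) gives $\|A(\zeta)\|_2^2=N^\alpha$.

On $\operatorname{Re}\zeta=1$, we have $|F_a(\zeta)|=\phi_{\mu_{g(a)}}$ pointwise. Hence $|\langle F_a,F_b\rangle|\le k_{g(a)g(b)}$. In case (a), summing the squared moduli of the entries of $A^*A$ and using (4) gives

$$\|A(\zeta)\|_4^4\le\sum_{i,j}k_{ij}^2\operatorname{Tr}\big(B_i^{\alpha/2}B_j^{\alpha/2}\big)\le N^\alpha\Lambda .$$

In case (b), the right side of (4) is a projection. The columns $\sqrt{\nu_a}\psi_a(\zeta)$ of any one mode thus form a contraction. This remains true after each column is multiplied by the phase of $F_a(\zeta)(y)$. For a coefficient vector $f$ with blocks $f^{(i)}$, it follows that

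$$\|(A(\zeta)f)(y)\|\le\sum_i\phi_{\mu_i}(y)\,\|f^{(i)}\|.$$

Squaring and integrating gives $\|A(\zeta)f\|^2\le\sum_{i,j}k_{ij}\|f^{(i)}\|\|f^{(j)}\|\le\Lambda\|f\|^2$.

In both cases (F2) yields $\|A(\theta)\|_{2\alpha}^2\le N^{\alpha(1-\theta+\theta/\beta)}\Lambda^{1/q}=N\Lambda^{1/q}$. This proves (3).

*Step 4: removing the weight.* If $\|\rho\|_\alpha<N$, then $\delta_X>0$ and there is nothing to prove. Otherwise, let $Y=(\rho/\|\rho\|_\alpha)^{\alpha-1}$ and $h=\langle\xi,Y\xi\rangle$. Then $\|Y\|_q=1$, $0\le h\le1$ and $\mathbb Eh=\|\rho\|_\alpha\ge N$. By (2), Hölder's inequality and (3),

$$\|\rho\|_\alpha e^{-cV(N)}\le\mathbb E[he^{-cR}]\le N\Lambda^{1/q}.$$

Thus $-\delta_X\le qcV(N)+\log\Lambda$. Finally, $qc=4\alpha/(2-\alpha)$ in case (a) and $qc=2\alpha$ in case (b). $\square$

**Lemma 3.** *We have $\|\rho\|_\alpha\le\min\big\{N+5(2\alpha-1)\varepsilon,\ (\sqrt N+\sqrt{5\varepsilon})^2\big\}$.*

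*Proof.* Order the modes by decreasing weight, and let $\kappa_i=\sum_{j<i}k_{ij}^2$. Then $\mathbb E\kappa_G\le\eta$ under either definition of $\eta$. For $f$ in the prompt feature space $\mathcal H$, define

$$f_0=f,\qquad c_j(f)=\langle\phi(\mu_j),f_{j-1}\rangle,\qquad f_j=f_{j-1}-c_j(f)\phi(\mu_j).$$

By Pythagoras' theorem, $Jf=(c_1(f),\dots,c_m(f),f_m)$ is a linear isometry into $\mathbb C^m\oplus\mathcal H$. Let $P_i$ project onto the $i$th coordinate.

Take $f=\phi(\mu_i)$ and $a=c_i(f)\in[-1,1]$. Then

$$1-a=\sum_{j<i}c_j(f)k_{ij},\qquad\sum_{j<i}c_j(f)^2\le1-a^2 .$$

Cauchy–Schwarz gives $(1-a)^2\le\kappa_i(1-a^2)$, and hence $1-a^2\le\kappa_i(1+a)^2\le4\kappa_i$. In other words, $\|(I-P_i)J\phi(\mu_i)\|^2\le4\kappa_i$. This is the rank-one case of the bound of Gao (2015).

Next, $\phi(T)$ equals $e^{-R/2}\phi(\mu_G)$ plus a vector of squared norm $1-e^{-R}\le R$. Therefore

$$\mathbb E\|(I-P_G)J\phi(T)\|^2\le\mathbb E\big(2\sqrt{\kappa_G}+\sqrt R\big)^2\le5\,\mathbb E[\kappa_G+R]\le5\varepsilon.\tag{5}$$

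Define two operators on square-integrable random variables $U$:

$$AU=\mathbb E[U\,\psi(X)\otimes J\phi(T)],\qquad A_0U=\mathbb E[U\,\psi(X)\otimes P_GJ\phi(T)].$$

Since $J$ is an isometry, $\|A\|_{2\alpha}^2=\|\rho\|_\alpha$. Since $A_0A_0^*\preceq\sum_iB_i\otimes P_i$, we have $\|A_0\|_{2\alpha}^2\le N$. By (5),

$$\|A-A_0\|_{2\alpha}^2\le\|A-A_0\|_2^2\le5\varepsilon .$$

The triangle inequality gives the second bound of the lemma.

For the first, regard $A$ as an operator on the direct sum of its domain and codomain. Let $Q_i$ be multiplication by $\mathbf 1_{G=i}$. In (F3), take the projections $Q_i\oplus(I\otimes P_i)$ and the complement of their sum. Then $\mathcal E(A)=A_0$, and (F3) with $s=2\alpha$ gives the claim. $\square$

*Completion of the proof.* We have $V(N)\le v/N\le z\le r(z)$. If $\alpha\le3/2$, Lemma 2(a) gives

$$-\delta_X\le(12v+2\eta)/N\le12z.$$

If $\alpha\ge3/2$, then $q\le3$ and $q(2\alpha-1)\le4\alpha$, so Lemma 3 gives

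$$-\delta_X\le\min\{20\alpha z,\ 6\sqrt{5z}\}\le20\,r(z).$$

Together with Lemma 1, this shows

$$-20\,r(z)\le\delta_X\le L(z)+2z.\tag{6}$$

Since $\varepsilon/\|\omega\|_\alpha\le z$, the same interval contains $\delta_0$. Its length is at most $L(z)+22r(z)$, which proves the theorem for $1<\alpha<\infty$.

For the endpoints, apply (6) at order $\alpha$ with $\max\{z,\varepsilon/N\}$ in place of $z$, and let $\alpha\downarrow1$ or $\alpha\uparrow\infty$. Each entropy converges monotonically, $N$ converges, and $\varepsilon$ is constant near each endpoint. At order one, the limiting upper bound also shows that $H_1(X,T)$ and $H_1(T)$ are finite. $\square$

## A.2 PROOF OF THEOREM 2

The upper bound is Theorem 1. The examples below use finitely many outputs with orthonormal features. Their Gram matrix is the limit of Gaussian Gram matrices of points moving apart, and the entropies are continuous in this limit. The constraint $N\ge p$ holds throughout, because either $\alpha=1$ or one output has probability $p$ jointly with one mode. So the same lower bounds hold for a Gaussian output kernel.

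**A spread-out mode.** Assume $\alpha<\infty$, since $L=0$ otherwise. Put $x=z/d\le1$, and let $S$ be uniform on $\{\pm\sqrt x\}^d$. Then $\mathbb ES=0$ and $\|S\|^2=z$. The kernel covariance of $S$ is the $d$-fold tensor power of an operator with nonzero eigenvalues $\lambda$ and $1-\lambda$, where

$$\lambda=\frac{1-e^{-2x}}2=\frac{\tanh x}{1+\tanh x},\qquad x-x^2\le\lambda\le\frac x{1+x}.$$

For $\alpha>1$, the inequalities $-\log y\ge1-y$ and $(1-\lambda)^\alpha\le1-\lambda$ give

$$H_\alpha(S)\ge d\lambda\ln_\alpha(1/\lambda)\ge d(x-x^2)\ln_\alpha(1+1/x)\ge L(z)-z.\tag{7}$$

The last step uses $\ln_\alpha(1+1/x)\le1/x$. By continuity, (7) also holds at $\alpha=1$.

For $\alpha=1$, take one mode with $T=S$, and give each prompt its own output. Then $\varepsilon=z$ and $H_1(X,T)=H_1(X,G)$. Hence $|\Delta_1|=H_1(S)\ge L(z)-z$.

For $\alpha>1$, again take one mode. With probability $p$, let $T=S$ and $X=x_0$. Otherwise let $T=0$, and let $X$ be uniform on $M$ other outputs. Then $\varepsilon=pz$ and

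$$N^\alpha=p^\alpha+(1-p)^\alpha M^{1-\alpha},\qquad\operatorname{Tr}\rho^\alpha=p^\alpha e^{(1-\alpha)H_\alpha(S)}+(1-p)^\alpha M^{1-\alpha}.$$

Thus $N\ge p$, and $\delta_X\to H_\alpha(S)$ as $M\to\infty$. Lemma 1 for a constant output gives

$$\delta_0=H_\alpha(T)\le L(pz)+2pz\le pL(z)+pz\big(\log(1/p)+2\big)\le pL(z)+z.$$

Here we used $\ln_\alpha(y/p)\le\ln_\alpha y+\log(1/p)$ for $y\ge1$, and $p\le1/8$. With (7), this proves $W\ge(1-p)L(z)-2z$.

**Two overlapping modes.** For $0<k<\sqrt z$, let

$$b_\alpha=\log2-H_\alpha\Big(\frac{1+k}2,\frac{1-k}2\Big)=\frac1{\alpha-1}\log\frac{(1+k)^\alpha+(1-k)^\alpha}2 .$$

This is nondecreasing in $\alpha$, and Pinsker's inequality gives $b_1\ge k^2/2$. For $\alpha\ge2$, Taylor's theorem shows that the argument of the last logarithm is at least $1+\alpha(\alpha-1)k^2/4$. Since $\log(1+y)\ge y/2$ on $[0,1]$, we get $b_\alpha\ge\alpha k^2/8$ for $2\le\alpha\le2/k$. By monotonicity,

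$$b_\alpha\ge\tfrac18\min\{\alpha k^2,k\}\qquad\text{for all }\alpha\in[1,\infty].\tag{8}$$

For $\alpha=1$, take two equally likely point-mass modes with kernel value $k$, and let $X=G$. Then $\varepsilon=k^2/2\le z$ and $\Delta_1=b_1$.

For $\alpha>1$, give these two modes weight $p$ each and a common fixed output. Add a third point-mass mode of weight $1-2p$, whose output is uniform on $M$ other values. Then $N\ge p$. Let $M\to\infty$ and move the third mode to infinity. In the limit, $\varepsilon\to pk^2<pz$, $\delta_X\to-b_\alpha$ and $\delta_0\to-b'$, where

$$b'=\frac{\log\big(1+w(e^{(\alpha-1)b_\alpha}-1)\big)}{\alpha-1},\qquad w=\frac{2p^\alpha}{2p^\alpha+(1-2p)^\alpha}\le2\cdot6^{-\alpha}.$$

Using $e^y-1\le ye^y$ and $b_\alpha\le\log2$, we obtain $b'\le w2^{\alpha-1}b_\alpha\le b_\alpha/3$. For $\alpha=\infty$ we have $b'=0$, since $p(1+k)\le1-2p$.

In every case $W\ge\frac23b_\alpha$. Letting $k\uparrow\sqrt z$ in (8) gives

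$$W\ge\tfrac1{12}\min\{\alpha z,\sqrt z\}\ge\tfrac1{24}r(z).$$

**Combining the examples.** We have $z\le r(z)\le24W$ and $\frac78L(z)\le W+2z\le49W$. Therefore $L(z)+r(z)\le56W+24W=80W$. $\square$

## A.3 PROOF OF THEOREM 3

For $1<\alpha<\infty$, Lemmas 1 and 2(b) give

$$-2\alpha u-\log\|K\|_\infty\le\delta_X\le L(u)+2u .$$

The same interval contains $\delta_0$, because $V(\|\omega\|_\alpha)\le V(N)$. Its length is the claimed bound. For order one, apply these inequalities with $\max\{u,v/N\}$ in place of $u$ and let $\alpha\downarrow1$.

For bounded modes, $R\le\varrho^2$ implies $V(N)\le\varrho^2$.

For Gaussian modes, the inequality $-\log(1-y)\le2y$ on $[0,1/2]$ gives

$$\mathbb Ee^{R/(4s)}=\sum_i\omega_i\det\Big(I-\frac{\Sigma_i}{2s}\Big)^{-1/2}\le e^{\gamma/(2s)}.$$

If $0\le h\le1$ and $\mathbb Eh\ge N$, then Jensen's inequality yields

$$\exp\Big(\frac{\mathbb E[hR]}{4s\,\mathbb Eh}\Big)\le\frac{\mathbb E[he^{R/(4s)}]}{\mathbb Eh}\le\frac{e^{\gamma/(2s)}}N .$$

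Hence $V(N)\le2\gamma+4s\log(1/N)=2\gamma+4s(1-1/\alpha)H_\alpha(X,G)$. $\square$
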